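# How badly can the screening effect fail?

Claude

*Autonomous unpublished manuscript*

## Abstract

A screening effect holds when distant observations add almost nothing to nearby ones in optimal linear prediction. This paper bounds how much they can add. A stationary process on $\mathbb R^d$ is observed with white noise on a ball of radius $r$, its value at the center is predicted, and the noise level tends to 0. The covariance is assumed to agree with a Matérn model at lags shorter than $\theta$, exactly or in a weak high frequency sense, and is otherwise arbitrary. For an isotropic process, the ball is worth at most $2\lfloor r/\theta\rfloor+1$ repeated measurements of the process near the center. This bound is sharp in every dimension whenever $r/\theta$ is not an integer. Without isotropy, the worst case is governed by sphere packing. As $r\to\infty$, the largest number of repeats, divided by $(2r/\theta)^d$, is asymptotically between the best lattice packing density and the Cohn–Elkies bound. These coincide in dimensions 1, 8 and 24 and, by a recent preprint, in dimension 2. If only isotropy and a power law for the spectral tail area are assumed, the rate of convergence can improve, but at most to the usual rate for dimension $d-1$.

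**Keywords:** Kriging; Matérn covariance; white noise; sphere packing; linear programming bound

## 1. Introduction

Kriging is routinely carried out with only the observations closest to the predictand. The justification is the screening effect: once these observations are used, the others should be nearly redundant. Stein (2002, 2011) proved asymptotic versions of this statement under regularity conditions on the spectral density at high frequencies. Porcu et al. (2020) treated classes of compactly supported covariances, and Schäfer et al. (2021) obtained exponential estimates for Green's functions of elliptic operators.

The closest earlier work is Stein (2015), whose formulation is used here. Let $Z$ be a real, mean 0, weakly stationary process on $\mathbb R^d$ with spectral measure $F$ and autocovariance function $K=\widehat F$. Throughout, a hat denotes integration of a function or measure against $e^{i\omega^Tx}$, and $B_r$ is the open ball of radius $r$ about 0. We observe $Z$ on $B_r$ with independent additive white noise of spectral density $\epsilon$. The best linear predictor of $Z(0)$ has mean squared error

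$$V_{\epsilon,r}(F)=\inf_v\left\{\int|1-\widehat v|^2\,dF+\epsilon\int|\widehat v|^2\,d\omega\right\},\tag{1}$$

where $v$ ranges over real square integrable functions vanishing outside $B_r$. Fix $\alpha>0$ and $c_0>0$, and put

$$g(\omega)=c_0|\omega|^{-\alpha-d},\qquad f_0(\omega)=c_0(1+|\omega|^2)^{-(\alpha+d)/2},\qquad \beta=\frac{\alpha}{\alpha+d}.\tag{2}$$

Thus $f_0$ is a Matérn spectral density. Under the power law $g$, with observations on all of $\mathbb R^d$, the error is

$$V_\epsilon(g)=\int\frac{\epsilon g}{\epsilon+g}\,d\omega=c_*\epsilon^\beta,\qquad c_*=\int\frac{g}{1+g}\,d\omega.\tag{3}$$

Stein (2015) showed that suitable oscillations of an isotropic spectral density about $g$ reduce this error by a nonnegligible factor. The limiting ratio is $0.9003$ for the triangular model on $\mathbb R$ and $0.9358$ for the spherical model on $\mathbb R^3$. For the triangular model and one other example on $\mathbb R$, he deduced that screening fails, using their equivalence to an exponential model on short intervals.

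Those results show that a model can look regular at short lags and still lack a screening effect. They leave open how large the failure can be on a bounded region, and I know of no earlier bound that is uniform over such models. This paper gives such bounds and identifies models that attain them.

Two classes express regularity up to lag $\theta$. The narrow class $\mathcal M_\theta$ consists of the spectral densities $f$ for which $f/f_0$ is bounded away from 0 and $\infty$ and $\widehat f=\widehat f_0$ on $B_\theta$. A Gaussian process from this class has exactly the Matérn distribution on every set of diameter less than $\theta$. The wide class $\mathcal F_\theta$ consists of the spectral measures such that, for every $\chi\in C_c^\infty(B_\theta)$,

$$(2\pi)^{-d}\int\chi(x)K(x)e^{-i\omega^Tx}\,dx=\{\chi(0)+o(1)\}\,g(\omega)\quad\text{as }|\omega|\to\infty.\tag{4}$$

In words, any smooth taper of range less than $\theta$ produces a power law spectrum. Lemmas 1 and 2 in the Appendix show that $\mathcal F_\theta$ contains $\mathcal M_\theta$. For $\alpha=1$ and suitable $c_0$, it also contains the triangular and spherical models of range $\theta$. The lower bounds on the error will hold throughout $\mathcal F_\theta$, and the matching examples can be taken from $\mathcal M_\theta$.

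The nearby observations are equally useful under all of these models. As shown in the Appendix, for $F\in\mathcal F_\theta$ and $0<s<\theta$,

$$V_{\epsilon,s}(F)\sim V_\epsilon(g)\quad\text{as }\epsilon\downarrow0.\tag{5}$$

Define $N_r(F)$ by

$$N_r(F)^{-\beta}=\liminf_{\epsilon\downarrow0}\frac{V_{\epsilon,r}(F)}{V_\epsilon(g)}=\liminf_{\epsilon\downarrow0}\frac{V_{\epsilon,r}(F)}{V_{\epsilon,s}(F)}.\tag{6}$$

Measuring $Z$ on $B_s$ a total of $N$ times with independent noise divides $\epsilon$ by $N$, and so multiplies the error asymptotically by $N^{-\beta}$. Hence $N_r(F)$ is the number of repeats of the nearby observations that $B_r$ is worth. For $r>s$, the ball $B_s$ screens out the rest of $B_r$ exactly when $N_r(F)=1$.

Section 2 constructs models with large $N_r$. Section 3 gives upper bounds on $N_r$, and Section 3.1 considers what happens without (4). Section 4 gives numerical values and Section 5 discusses what remains open.

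## 2. Two families of examples

The simplest way to make distant observations useful is to let the process repeat itself. Let $L$ be a lattice with $L\cap B_\theta=\{0\}$, and let

$$L^*=\{\omega:\omega^Tx\in2\pi\mathbb Z\text{ for all }x\in L\}.$$

Put spectral mass $f_0(\omega)\operatorname{vol}(\mathbb R^d/L^*)$ at each $\omega\in L^*$. The covariance is then a periodized Matérn function, and the model belongs to $\mathcal F_\theta$. The ball $B_r$ contains $N=\#(L\cap B_r)$ copies of the process near 0, each observed with independent noise. Averaging them corresponds to the transfer function

$$Q(\omega)=\frac1N\sum_{x\in L\cap B_r}e^{i\omega^Tx}.\tag{7}$$

It preserves the signal because $Q=1$ on $L^*$. It reduces the noise because $Q^2$ has mean $1/N$.

When $d\ge2$, a nonconstant isotropic process cannot be periodic, but there is a substitute. Let $S_t$ be surface measure on the sphere $|\omega|=t$ (counting measure if $d=1$), and take

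$$F=\frac{2\pi}{\theta}\,f_0\sum_{j\ge1}S_{2\pi j/\theta}.\tag{8}$$

For an integer $n\ge 0$ with $n\theta<r$, set $N=2n+1$ and

$$Q(\omega)=\frac1N\sum_{j=-n}^n\cos(j\theta|\omega|).\tag{9}$$

Again $Q=1$ on the support of $F$, and $Q^2$ has mean $1/N$. By finite speed of propagation for the wave equation, $\cos(t|\omega|)$ is the transform of a distribution supported in $|x|\le|t|$. The filter (9) therefore uses only observations in $B_r$.

These spectral measures are singular. Nearly the same gains are available from spectral densities whose covariances are exactly Matérn at short lags.

**Proposition 1.** *Let $r>0$.*

*(a) If $L$ is a lattice with $L\cap B_\theta=\{0\}$, then $\sup_{f\in\mathcal M_\theta}N_r(f)\ge\#(L\cap B_r)$.*

*(b) If $n\ge0$ is an integer and $n\theta<r$, the supremum of $N_r(f)$ over isotropic $f\in\mathcal M_\theta$ is at least $2n+1$. The measure (8) belongs to $\mathcal F_\theta$ and has $N_r(F)\ge2n+1$.*

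All proofs are in the Appendix. The densities in (b) are of the asymptotically periodic type studied in Proposition 3 of Stein (2015), with a sharply peaked periodic factor.

## 3. Main results

A general member of $\mathcal F_\theta$ need not have any periodic structure. Information about $Z(0)$ may reappear in many partial copies, or diffusely, or at places that change with the frequency. Under isotropy, none of these possibilities improves on (8).

**Proposition 2.** *For every $d\ge1$, $\alpha>0$, $r>0$ and isotropic $F\in\mathcal F_\theta$,*

$$\liminf_{\epsilon\downarrow0}\frac{V_{\epsilon,r}(F)}{V_\epsilon(g)}\ge\bigl(2\lfloor r/\theta\rfloor+1\bigr)^{-\alpha/(\alpha+d)}.$$

*If $r/\theta$ is not an integer, equality holds for (8), and the constant cannot be increased even for isotropic members of $\mathcal M_\theta$.*

Now drop isotropy. Let $\Delta_d$ be the greatest fraction of $\mathbb R^d$ covered by a lattice packing of equal balls. The linear programming bound of Cohn and Elkies (2003), found independently by Gorbachev (2000), is

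$$\Lambda_d=\operatorname{vol}(B_{1/2})\inf_p\frac{p(0)}{\widehat p(0)}.\tag{10}$$

Here $p$ ranges over real, even, continuous, integrable functions with $p(x)\le0$ for $|x|\ge1$, $\widehat p\ge0$ and $\widehat p(0)>0$.

**Proposition 3.** *Let $N_r^*$ be the supremum of $N_r$ over $\mathcal F_\theta$, or over $\mathcal M_\theta$. In either case, for every $d\ge1$ and $\alpha>0$,*

$$\Delta_d\le\liminf_{r\to\infty}\frac{N_r^*}{(2r/\theta)^d}\le\limsup_{r\to\infty}\frac{N_r^*}{(2r/\theta)^d}\le\Lambda_d.\tag{11}$$

*In addition, when $d=2$, $N_r^*\to7$ as $r\downarrow\theta$.*

Functions $p$ showing that $\Lambda_d=\Delta_d$ are known in the following dimensions.

| $d$ | Lattice | $\Delta_d=\Lambda_d$ | Source |
|---|---|---|---|
| 1 | $\mathbb Z$ | $1$ | Cohn and Elkies (2003) |
| 2 | hexagonal | $\pi/(2\sqrt3)$ | OpenAI (2026) |
| 8 | $E_8$ | $\pi^4/384$ | Viazovska (2017) |
| 24 | Leech | $\pi^{12}/12!$ | Cohn et al. (2017) |

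In these dimensions, $N_r^*\sim\Delta_d(2r/\theta)^d$. A Matérn covariance periodized over the listed lattice then gives, asymptotically in $r$, the worst failure of screening in $\mathcal F_\theta$. The planar entry comes from a computer-assisted preprint. It is used only to equate the two ends of (11) when $d=2$.

Both propositions rest on one construction. Pass $Z$ through a band-pass filter at the frequencies where signal and noise are comparable, and let $k(x)$ be the covariance between the filtered value at 0 and $Z(x)$. A duality argument bounds $N_r$ by the mass that the normalized measure $k(x)^2dx$ gives to $B_r$. Condition (4) makes this measure converge on $B_\theta$ to a unit mass at 0. It also limits the mass of every set of diameter less than $\theta$ to 1 asymptotically. Under isotropy, the same limit applies along the radial coordinate, which gives Proposition 2.

For (11), the additional fact needed is that $k^2$ is both nonnegative and positive definite. The measure thus has the properties of the pair correlation of a packing on which (10) relies, although no packing need be present. Gorbachev and Tikhonov (2018) earlier applied functions like $p$ to the square of a positive definite function, with lattice examples in the other direction, to study Wiener's inequality on the torus. That step of the proof follows their idea.

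### 3.1. When only the tail area is specified

Suppose (4) is replaced by the condition used in Stein (2015),

$$T_F(u)=F\{|\omega|>u\}\sim C_0u^{-\alpha}\quad\text{as }u\to\infty,\tag{12}$$

with $C_0>0$. For isotropic $F$, this fixes the principal irregular term of $K$. Stein's results also assume a density that is $O(g)$, and they concern the constant in (3). Without that assumption the exponent can change. The most that can happen is that $d$ is replaced by $d-1$.

**Proposition 4.** *Let $\gamma=\alpha/(\alpha+d-1)$. There is $c>0$, depending only on $C_0$, $\alpha$ and $d$, such that every isotropic $F$ satisfying (12) has*

$$\liminf_{\epsilon\downarrow0}\,(r/\epsilon)^\gamma\,V_{\epsilon,r}(F)\ge c\quad\text{for all }0<r<\infty.$$

*For each such $r$, there is an isotropic spectral density $f$ satisfying (12) with $V_{\epsilon,r}(f)=O(\epsilon^{\gamma-\delta})$ for every $\delta>0$.*

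## 4. Numerical values

The following table gives $N^{-\beta}$ for $\alpha=1$, the case of the exponential model. The first three columns of values are the exact infima of the ratio (6) over isotropic members of either class. The last is $\#(L\cap B_r)^{-1/3}$ for the hexagonal lattice with spacing $\theta$. It is an upper bound on the infimum over all planar members.

| $r/\theta$ | Isotropic, $d=1$ | Isotropic, $d=2$ | Isotropic, $d=3$ | Hexagonal, $d=2$ |
|---|---|---|---|---|
| 1.5 | 0.577 | 0.693 | 0.760 | 0.523 |
| 2.5 | 0.447 | 0.585 | 0.669 | 0.375 |
| 3.5 | 0.378 | 0.523 | 0.615 | 0.285 |
| 4.5 | 0.333 | 0.481 | 0.577 | 0.239 |

The triangular and spherical models, whose ratios stay above $0.9$ even for $r=\infty$, are therefore mild examples.

The gap in (11) is small in the dimensions that matter for spatial data. Table 3 of Cohn and Elkies (2003) gives $\Lambda_2/\Delta_2<1.0001$ and $\Lambda_3/\Delta_3<1.054$. For $d=3$ and $\alpha=1$, (11) thus determines the smallest possible error ratio to within 1.4% for large $r$.

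## 5. Discussion

Stein (2015) advises caution with models that lack a screening effect. The results here quantify what can be lost by assuming screening when only the short-lag covariance is trusted. No Gaussian data set of diameter less than $\theta$ can distinguish the members of $\mathcal M_\theta$. Yet ignoring distant observations can multiply the mean squared error by a factor of order $(r/\theta)^{\alpha/(\alpha+d)}$ under isotropy and $(r/\theta)^{\alpha d/(\alpha+d)}$ in general. These orders are exact in every dimension.

The noise is essential to the bounds. Without it, the periodic model of Section 2 is predicted perfectly from one distant observation. The order of limits also matters: $\epsilon$ tends to 0 with the model and $r$ fixed.

Proposition 2 does not assert sharpness when $r/\theta$ is an integer. Proposition 3 leaves the constant undetermined whenever $\Delta_d<\Lambda_d$. In particular, I do not know whether a stationary model on $\mathbb R^3$ can asymptotically outperform the one built from the face-centered cubic lattice.

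## Appendix A. Proofs

The letter $C$ denotes constants that may change from line to line, and $A_d$ is the area of the unit sphere, with $A_1=2$. For the functions $a$, $\xi$, $m$ and $\zeta$ below, a subscript denotes dilation, as in $a_u(\omega)=a(\omega/u)$. Let $\mathcal S_\theta$ be the set of Schwartz functions $\psi$ with $\widehat\psi\in C_c^\infty(B_\theta)$.

A nonnegative measure $\Pi$ is *translation bounded* if $\sup_\omega\Pi(\omega+B_1)<\infty$. Call it *$\theta$-flat*, or just *flat*, if in addition

$$\Pi*\psi(\omega)\to\int\psi\quad\text{as }|\omega|\to\infty,\text{ for every }\psi\in\mathcal S_\theta.$$

Flatness is unaffected by a bounded change of density that tends to 0 at infinity. If $\Pi$ is $L^*$-periodic with mean 1 and $L\cap B_\theta=\{0\}$, then $\Pi*\psi=\int\psi$ identically, since all other Fourier coefficients of $\Pi*\psi$ vanish.

**Lemma 1.** *A spectral measure $F$ belongs to $\mathcal F_\theta$ if and only if $\Pi=F/f_0$ is flat.*

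*Proof.* For $\chi=\widehat\psi$, the left side of (4) is $F*\psi(\omega)$. Choosing $\psi\ge0$ with $\psi\ge1$ on $B_1$ shows that (4) implies $F(\omega+B_1)\le Cf_0(\omega)$. So $\Pi$ is translation bounded under either hypothesis.

We have

$$\left|\frac{f_0(\lambda)}{f_0(\omega)}-1\right|\le\frac{C(1+|\omega-\lambda|)^{\alpha+d+2}}{1+\max(|\omega|,|\lambda|)}.\tag{A.1}$$

For $|\omega-\lambda|\le(1+|\omega|)/2$, this follows from the mean value theorem. Otherwise it follows from $f_0(\lambda)/f_0(\omega)\le C(1+|\omega-\lambda|)^{\alpha+d}$. Integrating against $|\psi(\omega-\lambda)|\,\Pi(d\lambda)$ gives $F*\psi/f_0-\Pi*\psi\to0$ at infinity. ∎

**Lemma 2.** *Let $P$ be an even, locally finite measure on $\mathbb R$. Let $\Pi$ be a locally finite measure on $\mathbb R^d$ that equals $\int_{t>0}S_t\,P(dt)$ outside $B_1$.*

*(a) If $\Pi$ is flat, then $P$ is flat on $\mathbb R$.*

*(b) If $P$ has period $2\pi/\theta$ and mean 1, then $\Pi$ is flat.*

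*Proof.* The case $d=1$ is immediate, so let $d\ge2$. Any unit ball has $S_t$-measure at most $C$. A unit ball centered at distance $s\ge2$ from 0 has $S_t$-measure at least $1/C$ if $|t-s|\le1/2$. Hence $\Pi$ is translation bounded exactly when $P$ is.

For $\psi\in\mathcal S_\theta$ and a unit vector $z$, put $\psi^z(y)=\int_{w\perp z}\psi(yz+w)\,dw$. Its transform at $\rho$ is $\widehat\psi(\rho z)$. The upper bound on areas gives

$$\int_{|sz-\lambda|\ge R}|\psi(sz-\lambda)|\,S_t(d\lambda)\le C(1+R)^{-2}\quad\text{for all }R\ge0.$$

In particular, $|S_t*\psi(sz)|\le C(1+|s-t|)^{-2}$. Within a fixed distance of $sz$, large spheres approach hyperplanes orthogonal to $z$. So $S_{s-y}*\psi(sz)\to\psi^z(y)$ as $s\to\infty$, uniformly in $z$ and in bounded $y$. Translation boundedness of $P$ now gives, uniformly in $z$,

$$\Pi*\psi(sz)=P*\psi^z(s)+o(1).$$

In (b), $P*\psi^z$ is identically $\int\psi$. For (a), every member of $\mathcal S_\theta$ on $\mathbb R$ is of the form $\psi^z$: multiply its transform by a narrow bump in the directions orthogonal to $z$. ∎

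For a flat measure $\Pi$ and a real, nonzero $a\in C_c^\infty(\mathbb R^d\setminus\{0\})$, define

$$k_u=\widehat{a_u\Pi},\qquad\mu_u(dx)=\frac{|k_u(x)|^2\,dx}{(2\pi u)^d\int a^2}.$$

**Lemma 3.** *As $u\to\infty$:*

*(a) $u^{-d}\int a_u\,d\Pi\to\int a$;*

*(b) $\mu_u(B_s)\to1$ for every $0<s<\theta$;*

*(c) $\limsup\mu_u(A)\le1$ for every compact $A$ of diameter less than $\theta$.*

*Proof.* For $\psi\in\mathcal S_\theta$, we claim that

$$\sup_y\,(1+|y|)^{d+1}\left|(a_u\Pi)*\psi(uy)-a(y)\int\psi\right|\to0.\tag{A.2}$$

Let $a$ be supported in $B_R$. For $|y|\le2R$, the bound $|a_u(\lambda)-a_u(\omega)|\le C|\omega-\lambda|/u$ gives

$$(a_u\Pi)*\psi(uy)=a(y)\,\Pi*\psi(uy)+O(1/u).$$

Flatness applies because $a$ vanishes near 0. For $|y|>2R$, the convolution is at most $Cu^d(u|y|)^{-d-1}$ in absolute value. This proves (A.2).

Integrating in $y$, with $\int\psi=1$, gives (a). Plancherel's theorem and (A.2) give $\int|\widehat\psi|^2d\mu_u\to|\widehat\psi(0)|^2$. Bounding $1_{B_s}$ above and below by functions $|\widehat\psi|^2$ with $\widehat\psi(0)=1$ gives (b).

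For (c), choose a real even $\psi\in\mathcal S_\theta$ with $\widehat\psi=1$ on $A-A$. Choose $\xi\in C_c^\infty(\mathbb R^d\setminus\{0\})$ with $0\le\xi\le1$ and $\xi=1$ on the support of $a$. If $b\in L^2(A)$ has norm 1, then $|\widehat b|^2$ is the transform of a function supported in $A-A$, so $|\widehat b|^2=|\widehat b|^2*\psi$. By (A.2) applied to $\xi$,

$$\int|\widehat b|^2\xi_u\,d\Pi=\int|\widehat b|^2\,\{(\xi_u\Pi)*\psi\}\,d\omega\le(2\pi)^d\{1+o(1)\},$$

uniformly in $b$. The Cauchy–Schwarz inequality and (a) now give

$$\left|\int bk_u\,dx\right|^2=\left|\int\widehat b\,a_u\,d\Pi\right|^2\le\int|\widehat b|^2\xi_u\,d\Pi\int a_u^2\,d\Pi\le\{1+o(1)\}(2\pi u)^d\int a^2.$$

Taking the supremum over $b$ proves (c). ∎

**Lemma 4.** *Let $F\in\mathcal F_\theta$, $\Pi=F/f_0$ and $N>0$. If $\limsup_u\mu_u(B_r)\le N$ for every nonnegative radial $a$ as above, then $N_r(F)\le N$.*

*Proof.* For real even $\phi\in L^2(F)$, we have $|1-\widehat v|^2\ge2\phi\operatorname{Re}(1-\widehat v)-\phi^2$. Insert this in (1), and use $\int\phi\widehat v\,dF=\int v\,\widehat{\phi F}\,dx$ and $\int|\widehat v|^2=(2\pi)^d\int v^2$. Minimizing pointwise in $v$ gives

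$$V_{\epsilon,r}(F)\ge\int(2\phi-\phi^2)\,dF-\frac1{(2\pi)^d\epsilon}\int_{B_r}\bigl(\widehat{\phi F}\bigr)^2dx.\tag{A.3}$$

This inequality holds for any spectral measure.

Define $u$ by $\epsilon=Nu^{-\alpha-d}$ and take $\phi=u^{-\alpha-d}a_u/f_0$. The subtracted term in (A.3) equals $u^{-\alpha}N^{-1}\mu_u(B_r)\int a^2$. Also, $u^{\alpha+d}f_0(uy)\to g(y)$ uniformly on the support of $a$. Lemma 3(a) therefore gives

$$\liminf u^\alpha V_{\epsilon,r}(F)\ge\int\left(2a-\frac{a^2}g-a^2\right).$$

Take $a=\xi g/(1+g)$, where the radial cutoffs $\xi\in C_c^\infty(\mathbb R^d\setminus\{0\})$ increase to 1. The right side is $\int(2\xi-\xi^2)g/(1+g)$, which tends to $c_*$. Since $V_\epsilon(g)=c_*N^\beta u^{-\alpha}$, the lemma follows. ∎

**Lemma 5.** *Let $F\in\mathcal F_\theta$ and $\Pi=F/f_0$. Let $Q$ be real and even, with $|Q|\le1$, and be the transform of a distribution with compact support in $B_r$. Suppose, for some $N\ge1$ and $\eta\ge0$, that $NQ^2d\omega$ is flat and $(1-Q)^2\Pi$ is $\eta$ times a flat measure. Then*

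$$\limsup_{\epsilon\downarrow0}\frac{V_{\epsilon,r}(F)}{V_\epsilon(g)}\le N^{-\beta}\left(1+2N^{1/2}\eta^{(1-\beta)/2}\right)^2.$$

*Proof.* Fix an integer $M>\alpha$. Let $m$ be the transform of a real even function in $C_c^\infty$, with $1-m(\omega)=O(|\omega|^M)$ at 0.

We first check that the infimum of $J(m)=\int\{(1-m)^2g+m^2\}$ over such $m$ is $c_*$. The unrestricted minimizer is $g/(1+g)$, with value $c_*$. Changing it smoothly to 1 near the origin and to 0 near infinity changes $J$ arbitrarily little. The inverse transform is then a Schwartz function with integral 1 and all higher moments zero. Truncate it smoothly, and restore the moments of order below $M$ by adding small multiples of finitely many fixed even test functions. These approximations converge in the Schwartz topology, so $J$ converges by dominated convergence.

Next, for any flat $\Pi'$,

$$u^\alpha\int(1-m_u)^2f_0\,d\Pi'\to\int(1-m)^2g.\tag{A.4}$$

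Indeed, by translation boundedness, the regions $|\omega|<\delta u$ and $|\omega|>u/\delta$ contribute at most $C\delta^{2M-\alpha}$ and $C\delta^\alpha$ for large $u$. Lemma 3(a) handles the rest after a smooth cutoff. Lemma 3(a) and approximation of $m^2$ in $L^1$ also give $Nu^{-d}\int m_u^2Q^2\to\int m^2$.

Let $\epsilon=Nu^{-\alpha-d}$, fix $\tau>0$, and set

$$\widehat v=m_uQ+m_{\tau u}(1-Q).$$

For large $u$, the function $v$ is real, smooth and supported in $B_r$. Since $1-\widehat v=(1-m_u)Q+(1-m_{\tau u})(1-Q)$, the triangle inequality and the limits just proved give

$$\limsup u^\alpha\int|1-\widehat v|^2dF\le(1+\eta^{1/2}\tau^{-\alpha/2})^2\int(1-m)^2g,$$

$$\limsup u^\alpha\epsilon\int|\widehat v|^2d\omega\le(1+2N^{1/2}\tau^{d/2})^2\int m^2.$$

Take $\tau=\eta^{1/(\alpha+d)}$, or let $\tau\downarrow0$ if $\eta=0$. Adding the two bounds and taking the infimum over $m$ completes the proof. ∎

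**Proof of (5).** Lemmas 3(b) and 4 give the lower bound. Lemma 5 with $Q=1$, $N=1$ and $\eta=0$ gives the upper bound. ∎

**Proof of Proposition 1.** For the two singular models of Section 2, the measures $\Pi$ and $NQ^2d\omega$ are flat, by periodicity or by Lemma 2(b). Also $(1-Q)^2\Pi=0$. Lemmas 1 and 5 show that both models belong to $\mathcal F_\theta$ and have $N_r\ge N$.

For the examples in $\mathcal M_\theta$, we may assume $N>1$. Choose $\theta_1>\theta$ close to $\theta$. In (a), dilate $L$ by $\theta_1/\theta$, which leaves $\#(L\cap B_r)$ unchanged. In (b), replace $\theta$ by $\theta_1$ in (9), keeping $n\theta_1<r$.

Choose a continuous, even, strictly positive function $P$ with mean 1. It is to be $L^*$-periodic in (a), and a function of $|\omega|$ with period $2\pi/\theta_1$ and even profile in (b). By concentrating $P$ near the set where $Q=1$, we can make the mean $\eta>0$ of $(1-Q)^2P$ as small as we wish. The functions $P$, $NQ^2$ and $(1-Q)^2P/\eta$ are densities of $\theta_1$-flat measures.

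It remains to make the covariance exactly Matérn on $B_\theta$. Take a real radial $\psi\in\mathcal S_{\theta_1}$ with $\widehat\psi=1$ on $B_\theta$. Take a smooth radial $\zeta$ with $0\le\zeta\le1$ that is 0 on $B_1$ and 1 outside $B_2$. For large $U$, define

$$D=\zeta_Uf_0(P-1),\qquad f=f_0+D-D*\psi.$$

Then $\widehat f=\widehat f_0+(1-\widehat\psi)\widehat D$, which equals $\widehat f_0$ on $B_\theta$.

The difference between $D*\psi/f_0$ and $\zeta_U\{(P-1)*\psi\}$ at $\omega$ is at most

$$C\int|\psi(\omega-\lambda)|\left\{|\zeta_U(\lambda)-\zeta_U(\omega)|+\zeta_U(\lambda)\left|\frac{f_0(\lambda)}{f_0(\omega)}-1\right|\right\}d\lambda.$$

By (A.1), this is $O(1/U)$ uniformly in $\omega$, and for fixed $U$ it tends to 0 as $|\omega|\to\infty$. Moreover, $(P-1)*\psi\to0$ at infinity by $\theta_1$-flatness. Thus $\sup|D*\psi|/f_0\to0$ as $U\to\infty$.

Since $f_0+D\ge f_0\min P$, it follows that $f\in\mathcal M_\theta$ for large $U$. In (b), $f$ is isotropic. For fixed $U$, the function $f/f_0-P$ is bounded and tends to 0 at infinity. Lemma 5 therefore applies to $f$ with the chosen $\eta$, which is arbitrarily small. ∎

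**Proof of Proposition 2.** By (5), we may assume $n=\lfloor r/\theta\rfloor\ge1$. Since $\Pi=F/f_0$ is rotation invariant, it has the form in Lemma 2, and the corresponding $P$ is flat on $\mathbb R$.

Let $a$ be nonnegative and radial, with profile $a(t)$, and put $\tilde a(t)=t^{(d-1)/2}a(t)1_{t>0}$. Then $\int a^2=A_d\int\tilde a^2$. Let $\tilde k_u$ and $\tilde\mu_u$ be the objects of Lemma 3, in dimension 1, for $P$ and $\tilde a$.

Write $\rho=|x|$ and $\varphi=(d-1)\pi/4$. The standard large-argument expansion of Bessel functions gives

$$\widehat S_t(x)=(2\pi t/\rho)^{(d-1)/2}\{2\cos(t\rho-\varphi)+O(1/(t\rho))\}.$$

Integrate against $a(t/u)P(dt)$. Because $P$ is translation bounded,

$$\rho^{(d-1)/2}k_u(x)=(2\pi u)^{(d-1)/2}\bigl[2\operatorname{Re}\{e^{-i\varphi}\tilde k_u(\rho)\}+O(1)\bigr],$$

uniformly for $\rho$ bounded away from 0. For nonnegative $q\in C_c^\infty(0,\infty)$, it follows that

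$$\int q(|x|)\,d\mu_u=\frac1{2\pi u\int\tilde a^2}\int q\,\bigl[2|\tilde k_u|^2+2\operatorname{Re}(e^{-2i\varphi}\tilde k_u^2)+O(|\tilde k_u|+1)\bigr]\,d\rho.$$

Lemma 3(c) and a finite covering give $\int q|\tilde k_u|^2=O(u)$. So the last term in brackets has integral $O(u^{1/2})$ against $q$. For the middle term,

$$\int q\tilde k_u^2\,d\rho=\iint\widehat q(t+t')\,\tilde a(t/u)\,\tilde a(t'/u)\,P(dt)P(dt')\to0,$$

because $t+t'\ge u/C$ on the support of the integrand and $\widehat q$ decays faster than any power. Hence

$$\int q(|x|)\,d\mu_u=2\int q\,d\tilde\mu_u+o(1).$$

Choose $s<\theta$ with $r<(n+1)s$. Take $0\le q\le1$, equal to 1 on $[s/2,r]$ and supported in $[s/4,(n+1)s]$. Then

$$\mu_u(B_r)\le\mu_u(B_{s/2})+2\tilde\mu_u([s/4,s])+2\sum_{j=1}^n\tilde\mu_u([js,(j+1)s])+o(1).$$

By Lemma 3(b), the first term tends to 1 and the second to 0. By Lemma 3(c), each summand has upper limit at most 1. Lemma 4 gives $N_r(F)\le2n+1$. If $r/\theta$ is not an integer, then $n\theta<r$, and sharpness follows from Proposition 1(b). ∎

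**Proof of Proposition 3.** A densest lattice, scaled to have minimal distance $\theta$, has $\#(L\cap B_r)\sim\Delta_d(2r/\theta)^d$. Proposition 1(a) gives the first inequality in (11).

For the last inequality, fix $p$ as in (10) and $\delta>0$. Fourier inversion shows that $p(0)>0$. Choose an integrable $w\ge1_{B_1}$ such that $\widehat w$ is supported in some ball $B_R$ and

$$\int w\le(1+\delta)^{d+1}\operatorname{vol}(B_1).$$

To obtain $w$, convolve $(1+\delta)1_{B_{1+\delta}}$ with a sufficiently concentrated probability density whose transform has compact support. Put $\kappa_r=\min_{|\omega|\le R\theta/r}\widehat p(\omega)$. Then $\kappa_r\to\widehat p(0)$, and we take $r$ large enough that $\kappa_r>0$.

Let $F\in\mathcal F_\theta$ and let $a$ be nonnegative and radial. Since $k_u$ is real, the density of $\mu_u$ is the transform of the finite nonnegative measure

$$\nu_u=\frac{(a_u\Pi)*(a_u\Pi)}{(2\pi u)^d\int a^2}.$$

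Thus $\int q\,d\mu_u=\int\widehat q\,d\nu_u$ for every integrable $q$. Taking $q=w(\cdot/r)$ gives

$$\mu_u(B_r)\le r^d\,\nu_u(B_{R/r})\int w.$$

Taking $q=p(\cdot/s)$ with $s<\theta$, and using $\widehat p\ge0$, gives

$$s^d\kappa_r\,\nu_u(B_{R/r})\le\int p(x/s)\,\mu_u(dx)\le\int\max\{p(x/s),0\}\,\mu_u(dx).$$

The last integrand is continuous and vanishes outside $B_s$. By Lemma 3(b), its integral tends to $p(0)$. Combining the two inequalities, letting $s\uparrow\theta$ and applying Lemma 4, we get

$$N_r(F)\le(1+\delta)^{d+1}\left(\frac{2r}\theta\right)^d\operatorname{vol}(B_{1/2})\,\frac{p(0)}{\kappa_r}.$$

The right side does not depend on $F$. Take the supremum over $F$, let $r\to\infty$ and then $\delta\downarrow0$, and take the infimum over $p$. This proves (11).

Finally, let $d=2$. The hexagonal lattice gives $N_r^*\ge7$ for $r>\theta$. Fix an integer $j\ge1$ and put $\varphi=2\pi j/(6j+1)<\pi/3$. The annulus $s\le|x|\le r$ is covered $j$ times by $6j+1$ equally spaced closed annular sectors of angle $\varphi$. Each has squared diameter at most

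$$(r-s)^2+4r^2\sin^2(\varphi/2).$$

This is less than $\theta^2$ when $s<\theta<r$ are close enough to $\theta$. Lemmas 3 and 4 then give $N_r^*\le1+(6j+1)/j=7+1/j$, and $j$ is arbitrary. ∎

**Proof of Proposition 4.** Define $u$ by $u^{\alpha+d-1}=r/\epsilon$, and apply (A.3) with $\phi=t1_{|\omega|>u}$ for a constant $t>0$. The average of $e^{i\omega^Tx}$ over a sphere is at most $C(|\omega||x|)^{-(d-1)/2}$ in absolute value. By isotropy,

$$\int_{B_r}\bigl(\widehat{\phi F}\bigr)^2dx\le Ct^2T_F(u)^2\,r\,u^{1-d},$$

with $C$ depending only on $d$. Since $ru^{1-d}/\epsilon=u^\alpha$,

$$V_{\epsilon,r}(F)\ge T_F(u)\bigl[2t-t^2\{1+Cu^\alpha T_F(u)\}\bigr].$$

Maximizing over $t$ gives $\liminf u^\alpha V_{\epsilon,r}(F)\ge C_0/(1+CC_0)$. As $u^\alpha=(r/\epsilon)^\gamma$, this proves the lower bound.

For the example, let $b=r/(4d)$ and $u_j=(\pi/b)\lfloor e^{\sqrt j}\rfloor$ for $j\ge1$. These numbers are strictly increasing, and $u_{j+1}/u_j\to1$. Spread mass $C_0(u_j^{-\alpha}-u_{j+1}^{-\alpha})$ uniformly over the shell

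$$u_j\le|\omega|\le u_j+(\pi/b)e^{-u_j}.$$

The resulting isotropic density $f$ satisfies (12).

Set $U=\epsilon^{-1/(\alpha+d-1)}$ and

$$\sigma(t)=\left(\frac{\sin bt}{bt}\right)^{2d},\qquad q(t)=\sum_{u_j\le U}\{\sigma(t-u_j)+\sigma(t+u_j)\}.$$

The identity $\sum_{k\in\mathbb Z}\sin^2y/(y-k\pi)^2=1$ shows that $0\le q\le1$. Also $q(u_j)=1$ when $u_j\le U$. The transform of $q$ is supported in $[-r/2,r/2]$, so Bernstein's inequality gives $|q'|\le r/2$.

The function $q(|\omega|)$ is a superposition of the functions $\cos(t|\omega|)$ with $|t|\le r/2$. Its inverse transform is therefore supported in $|x|\le r/2$. Only $O(\log^2U)$ of the $u_j$ are at most $U$, so

$$\int q(|\omega|)^2d\omega\le\int q(|\omega|)\,d\omega=O(U^{d-1}\log^2U).$$

Fix $0<\delta<1$ and take $m$ as in the proof of Lemma 5, with $M\delta\ge\alpha$. Define $v$ by

$$1-\widehat v(\omega)=\{1-m(\omega/U^\delta)\}\{1-q(|\omega|)\}.$$

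For large $U$, $v$ is supported in $B_r$. Both factors are uniformly bounded, and the shells fall into three groups:

- If $u_j\le U^{\delta/2}$, the square of the first factor is $O(U^{-M\delta})$.
- If $U^{\delta/2}<u_j\le U$, the second factor is $O(\exp(-U^{\delta/2}))$.
- The shells with $u_j>U$ have total mass $O(U^{-\alpha})$.

By (1),

$$V_{\epsilon,r}(f)=O\bigl(U^{-\alpha}+\epsilon U^{d-1}\log^2U+\epsilon U^{\delta d}\bigr)=O(U^{-\alpha+\delta d}).$$

Since $U^{-\alpha}=\epsilon^\gamma$ and $f$ does not depend on $\delta$, the proof is complete. ∎
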